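\documentclass[11pt]{article}
\usepackage[margin=0.95in]{geometry}
\usepackage{mathtools,amssymb,amsthm,bm,enumitem}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Ee}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\He}{\operatorname{He}}

\title{A Sharp Order Threshold for Asymptotic Independence\\
of Gaussian Power Sums and the Maximum}
\author{Claude}
\date{Autonomous unpublished manuscript}

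\begin{document}
\maketitle

\begin{abstract}
The finite-exceedance dependence principle of \citet{Shi} proves that fixed blocks of power sums are
asymptotically independent of the maximum. We determine how far such a block can grow. For $d$ i.i.d.\
standard Gaussian variables, take all even power sums, or all power sums, of order at most
$q=\frac12\log d+c\sqrt{\log d}$. The block and the largest squared coordinate are asymptotically
independent in total variation if and only if $\limsup c\le0$. The block determines the largest squared
coordinate up to $o_{\Pp}(1)$ if and only if $c\to\infty$. The finite-exceedance dependence errors, which
test only orthants, still vanish for $q\le(1-\epsilon)\log d$, and the constant $1$ is optimal. Hence a growing
block can satisfy the hypotheses of the principle while determining the maximum. Dependence and recovery
above the threshold are also proved for pairwise independent, identically distributed coordinates with
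Gaussian moderate deviations. These include the null Spearman and Kendall correlations of $p\to\infty$
continuous variables observed $n$ times, when $\log p=o(n^{1/3})$.
\end{abstract}

\section{Introduction}

For a light-tailed i.i.d.\ sample, knowing the sum says asymptotically nothing about the largest
observation \citep{CT}, and this remains true under suitable mixing conditions \citep{Hsing}. At the
other extreme, the first $d$ power sums of $d$ numbers determine all of them up to order, by Newton's
identities. As power sums are added one at a time, the maximum must therefore become visible at some point.

This point matters in high-dimensional testing, where power sums of several orders are combined with the
maximum to adapt to unknown sparsity. Such tests are calibrated by the asymptotic independence of the
whole block of power sums from the maximum; see \citet{Xu}, \citet{He} and \citet{ZWF}. \citet{Shi} derives
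results of this kind from a finite-exceedance dependence principle. Its multivariate form
(Proposition~3.5 there) concerns a fixed number of statistics, and is applied to a fixed block of even
power sums (Section~5.4 there). The other three papers also keep the orders fixed in their independence theorems.

A \emph{single} power sum of growing order is well understood. The extremes take it over at an order
proportional to $\log d$; see \citet{Schlather}, \citet{BBM}, \citet{Janssen} and, for Gaussian norms,
\citet{LT}. For the \emph{joint} law of a growing block, the closest work we know is \citet{Hsieh}. For a
different purpose, they prove total variation bounds for Gaussian power sums of orders up to
$O(\log d/\log\log d)$, and point to order $\log d$ as a barrier for their approach. We know of no earlier
result locating the order at which a block stops being independent of the maximum.

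We locate it for $d$ i.i.d.\ standard Gaussian variables, the first example in \citet{Shi}. Let the block
contain every even order up to $q=\frac12\log d+c\sqrt{\log d}$, and possibly odd orders up to $q$. Let $M$ be the largest
squared coordinate, whose fluctuations are of order one.
\begin{enumerate}[label=(\roman*),itemsep=0em,topsep=.5em]
\item The block and $M$ are asymptotically independent in total variation if and only if $\limsup c\le0$.
\item Some function of the block equals $M+o_{\Pp}(1)$ if and only if $c\to\infty$.
\item The finite-exceedance dependence errors vanish, and the joint distribution function factorizes, for
$q\le(1-\epsilon)\log d$. Factorization fails for $q\ge(1+\epsilon)\log d$.
\end{enumerate}
For example, at $q\sim\frac34\log d$ every power sum in the block is asymptotically independent of $M$ in the
sense of distribution functions, and yet together they determine $M$.

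The threshold comes from matching two lengths. A polynomial of degree $q$, weighted by the square root of
the Gaussian density, lives on $[-2\sqrt q,2\sqrt q]$ \citep{MS}. The sample lives on
$[-\sqrt{2\log d},\sqrt{2\log d}]$. These intervals agree at $q=\frac12\log d$. Of order $\sqrt{\log d}$ further
degrees are needed to resolve the scale on which the extremes fluctuate.

Section~\ref{sec:main} states (i) and (ii). Section~\ref{sec:poly} proves two polynomial inequalities.
Section~\ref{sec:tv} uses them to carry out the deletion argument of \citet{Shi} in total variation.
Section~\ref{sec:rec} constructs linear combinations of power sums in which the non-extreme terms cancel.
Section~\ref{sec:app} proves (iii) and applies the construction to rank statistics.

\section{Growing blocks and the order threshold}\label{sec:main}

Let $d=d_n\to\infty$ and let $X_{n,1},\ldots,X_{n,d}$ be real random variables. The \emph{Gaussian case} is
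that of i.i.d.\ $N(0,1)$ variables, with density $\phi$ and survival function $\overline\Phi$. Let
$M_n=M_n^{(1)}\ge M_n^{(2)}\ge\cdots$ be the ordered squares $X_{n,i}^2$. For $y\in\R$, put
\[
u_n(y)=2\log d-\log\log d+y,\qquad
\cE_{n,i}(y)=\{X_{n,i}^2>u_n(y)\},\qquad
\lambda(y)=e^{-y/2}/\sqrt\pi .
\]
Let $N_n(y)$ count the events $\cE_{n,i}(y)$ that occur, and let $\cU_n(y)=\{M_n>u_n(y)\}$.

Whenever $y$ is fixed, we write $a=\sqrt{u_n(y)}$. By Mills' ratio,
\begin{equation}\label{eq:mills}
2d\,\overline\Phi(a)\to\lambda(y),\qquad d\,\phi(a)\sim\lambda(y)a/2 .
\end{equation}
Since $a^2-x^2\ge a(a-|x|)$ on $[-a,a]$, every nonincreasing $G\ge0$ satisfies
\begin{equation}\label{eq:int}
\int_{-a}^aG(a^2-x^2)\,{\rm d}x\le\frac2a\int_0^\infty G(v)\,{\rm d}v .
\end{equation}

\begin{definition}[Blocks, dependence and recovery]
Let $q=q_n\ge2$ be an integer, and let $\cQ_n\subseteq\{1,\ldots,q\}$ contain every even integer in that
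range. The vector
\[
\bm T_n=\Big(\sum_{i=1}^dX_{n,i}^j\Big)_{j\in\cQ_n}
\]
is a \emph{block of order $q$}. With $\TV$ denoting total variation distance and $\cL$ denoting law, put
\[
\beta(\bm T_n,V_n)=\TV\{\cL(\bm T_n,V_n),\ \cL(\bm T_n)\otimes\cL(V_n)\}.
\]
A real statistic $V_n$ is \emph{recoverable} from $\bm T_n$ if $g_n(\bm T_n)-V_n\to0$ in probability for some
Borel functions $g_n$.
\end{definition}

Centering and scaling the power sums affects neither notion. The parameter that governs both is
\[
c_n=\frac{q_n-\frac12\log d}{\sqrt{\log d}} .
\]

\begin{theorem}[Sharp order threshold]\label{thm:main}
In the Gaussian case, let $\bm T_n$ be a block of order $q_n$. Then
\begin{enumerate}[label=(\alph*),itemsep=0em]
\item $\beta(\bm T_n,M_n)\to0$ if and only if $\limsup c_n\le0$;
\item $M_n$ is recoverable from $\bm T_n$ if and only if $c_n\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
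The sufficiency statements are Theorems~\ref{thm:ind}(a) and~\ref{thm:rec}(b) below. The sequence $d_n$ is
arbitrary, so these theorems also apply along subsequences. If $\limsup c_n>0$, apply
Theorem~\ref{thm:rec}(a) to a subsequence with $\liminf c_n>0$. If $c_n\not\to\infty$, apply
Theorem~\ref{thm:ind}(b) to a subsequence on which $c_n$ is bounded above.
\end{proof}

\section{Weighted polynomials near the extreme-value threshold}\label{sec:poly}

For $a>0$, let $\|f\|_a^2=\int_{-a}^af^2\phi$, and let $Q_0,Q_1,\ldots$ be the orthonormal polynomials for
this norm. Define the weighted inverse Christoffel function
\[
\kappa(x)=\phi(x)\sum_{j=0}^qQ_j(x)^2=\sup\{f(x)^2\phi(x):\ \deg f\le q,\ \|f\|_a=1\}.
\]
It is even. For $q$ near $a^2/4$, the soft edge of the Hermite weight meets the hard edge at $a$, a
transition of the type studied by \citet{CK}. We need only an upper bound, which we prove by a weighted
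Bernstein--Walsh argument.

\begin{lemma}[Edge bound]\label{lem:edge}
Let $\Delta=(2q+1-a^2/2)_+$ and $0<\rho\le a/10$. For $x^2\le a^2+\rho^2$,
\[
\kappa(x)\le\frac{20a}{\rho^2}\exp\Big\{\frac{5\rho}{a}\big[\Delta+100\rho^2+4(a^2-x^2)_+\big]\Big\}.
\]
\end{lemma}

\begin{proof}
Let $f$ be a real polynomial with $\deg f\le q$ and $\|f\|_a=1$. For complex $\theta$, put
\[
F(\theta)=f(a\cos\theta)^2\phi(a\cos\theta),\qquad g(\theta)=F(\theta)\sin\theta,\qquad
G(\theta)=g(\theta)\,e^{i(2q+1)\theta-i(a^2/4)\sin2\theta}.
\]
In the variable $\zeta=e^{i\theta}$, the function $G$ is a polynomial times $e^{-a^2(1+\zeta^2)/4}$, so it is
entire. For real $\theta$ we have $|G|=|g|$. Integral means over circles increase with the radius, so for
$t\ge0$,
\[
\int_{-\pi}^{\pi}|G(s+it)|\,{\rm d}s\le\int_{-\pi}^{\pi}|g(s)|\,{\rm d}s=\frac2a .
\]
For $0\le t\le1$, use $\cos2s=1-2\sin^2s$ and $2t\le\sinh2t\le4t$ to get
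\[
|g(s\pm it)|=|G(s+it)|\,e^{(2q+1)t-(a^2/4)\cos2s\,\sinh2t}\le|G(s+it)|\,e^{t(\Delta+2a^2\sin^2s)}.
\]

Fix $\theta_0\in[0,\pi/2]$ and put $h=\rho/a$. On the square $|s-\theta_0|\le5h$, $|t|\le5h$, we have
$\sin^2s\le2\sin^2\theta_0+50h^2$. The integral of $|g|$ over this square is therefore at most $20hK/a$, where
\[
K=\exp\{5h(\Delta+100a^2h^2+4a^2\sin^2\theta_0)\}.
\]
The mean value inequality on discs of radius $h$ gives $|g(\theta)|\le20K/(\pi ah)$ for
$|\theta-\theta_0|\le4h$.

Take the circle about $\theta_0$ of radius $2h$ if $\theta_0\ge3h$, and of radius $4h$ otherwise. On it,
$|\theta|\ge h$ and $|\operatorname{Re}\theta|\le2$, so $|\sin\theta|\ge|\theta|/3\ge h/3$. By the maximum principle,
\[
|F(\theta)|\le20K/(ah^2)\qquad\text{for }|\theta-\theta_0|\le h.
\]
For $0\le x\le a$, apply this at $\theta=\theta_0=\arccos(x/a)$. For $a<x\le\sqrt{a^2+\rho^2}\le a\cosh h$,
take $\theta_0=0$ and $\theta=it$ with $x=a\cosh t$.
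\end{proof}

\begin{lemma}[Derivative bound]\label{lem:markov}
If $\deg f\le q$, then $\|f'\|_a\le\{a+2\kappa(a)\}\|f\|_a$.
\end{lemma}

\begin{proof}
In the basis $Q_0,\ldots,Q_q$, differentiation is strictly upper triangular. For $i<j$, integration by parts
shows that its entries are
\[
\int_{-a}^aQ_iQ_j'\phi=\big[Q_iQ_j\phi\big]_{-a}^a+\int_{-a}^axQ_iQ_j\phi .
\]
The boundary terms form a matrix of Frobenius norm at most $2\kappa(a)$. The last integral vanishes unless
$j=i+1$, and has modulus at most $a$. These integrals thus form a matrix of operator norm at most $a$.
\end{proof}

\section{An independent-proxy bound in total variation}\label{sec:tv}

This section treats the Gaussian case with $\bar c:=\max\{0,\limsup c_n\}<\infty$. Dropping coordinates of
$\bm T_n$ cannot increase $\beta$ or help recovery. We may therefore take
\[
\bm T_n=\sum_{i=1}^d\bm v(X_{n,i}),\qquad\bm v(x)=(x,x^2,\ldots,x^q)^\top .
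\]
Fix $y\in\R$ and an integer $k\ge1$, and put $d'=d-k$. Let $Y_1,Y_2,\ldots$ be i.i.d.\ standard Gaussian
variables conditioned to lie in $[-a,a]$. The proxy
\[
\bm T^\circ=\sum_{i=1}^{d'}\bm v(Y_i)
\]
has the law of what remains of $\bm T_n$ when there are exactly $k$ exceedances and they are deleted.

We first record what Lemma~\ref{lem:edge} gives. Here $\limsup\Delta/a\le\sqrt2\,\bar c$. Hence, for each fixed
$\rho\ge1$ and all large $n$,
\begin{equation}\label{eq:kappa}
\kappa(x)\le\varepsilon_\rho\,a\,e^{(a^2-x^2)_+/8}\quad\text{for }x^2\le a^2+\rho^2,
\qquad\varepsilon_\rho:=21\rho^{-2}e^{8\rho\bar c}.
\end{equation}
Note that $\varepsilon_\rho$ does not depend on $y$. Define
\[
\ell(x)=\frac{\kappa(x)}{d'\phi(x)},\qquad\tau=d'\int_{-a}^a\ell^2\phi=\int_{-a}^a\kappa\ell .
\]
By \eqref{eq:mills}, \eqref{eq:int} and \eqref{eq:kappa}, for all large $n$,
\begin{equation}\label{eq:ell}
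\ell(x)\le\frac{3\varepsilon_\rho}{\lambda(y)}
\begin{cases}e^{-3(a^2-x^2)/8},&x^2\le a^2,\\ e^{(x^2-a^2)/2},&a^2\le x^2\le a^2+\rho^2,\end{cases}
\qquad\qquad\tau\le\frac{24\varepsilon_\rho^2}{\lambda(y)} .
\end{equation}

The next bound replaces the anti-concentration step in Theorem~3.1 of \citet{Shi}. Its proof is a localized
Malliavin integration by parts, a standard route to total variation bounds \citep{BC}. The use of a
Christoffel function to control an empirical Gram matrix follows \citet{CDL}.

\begin{proposition}[Moving one coordinate]\label{prop:shift}
There is $C=C(y,\bar c)$ such that, for all large $n$ and all $x<x'$,
\[
\TV\{\cL(\bm T^\circ+\bm v(x)),\ \cL(\bm T^\circ+\bm v(x'))\}\le32\tau+Ca\int_x^{x'}\sqrt{\ell(z)}\,{\rm d}z .
\]
\end{proposition}

\begin{proof}
Constants $C$ depend only on $y$ and $\bar c$. Let $\Ee$ refer to a standard Gaussian vector
$\bm z\in\R^{d'}$, and let $\Ee_a,\Pp_a$ refer to its law conditioned on the cube $[-a,a]^{d'}$. The cube has
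probability tending to $e^{-\lambda(y)}$.

Put $\bm e=(Q_0,\ldots,Q_{q-1})^\top/\sqrt{d'}$. By Lemma~\ref{lem:markov} and \eqref{eq:kappa} with $\rho=1$,
\begin{equation}\label{eq:e}
d'\int_{-a}^a\bm e\bm e^\top\phi=\mathbf I,\qquad|\bm e|^2\le\ell,\qquad
\bm e'=\mathbf D\bm e\quad\text{with }\|\mathbf D\|_{\rm op}\le Ca .
\end{equation}
An invertible linear map sends $\bm v(x)$ to $\int_0^x\bm e$. So it suffices to compare $\bm S$ and
$\bm S+\bm w$ under $\Pp_a$, where
\[
\bm S=\sum_{i=1}^{d'}\int_0^{z_i}\bm e,\qquad\bm w=\int_x^{x'}\bm e,\qquad|\bm w|\le\int_x^{x'}\sqrt\ell .
\]

\emph{Step 1: localization.}
Let $\chi(z)=\min\{1,32\varepsilon_1a(a-|z|)_+\}$ and
$\mathbf\Gamma=\sum_i\chi(z_i)\bm e(z_i)\bm e(z_i)^\top$. The matrix $\mathbf I-\Ee\mathbf\Gamma$ is positive
semidefinite. By \eqref{eq:kappa}, its trace is at most $\int_{-a}^a(1-\chi)\kappa\le1/8$. Also
$\Ee_a\mathbf\Gamma=\Ee\mathbf\Gamma/\{1-2\overline\Phi(a)\}$ and $q=O(\log d)$. Thus, for large $n$,
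\[
\|\Ee_a\mathbf\Gamma-\mathbf I\|_F\le\tfrac14,\qquad
\Ee_a\|\mathbf\Gamma-\Ee_a\mathbf\Gamma\|_F^2\le d'\,\Ee_a|\bm e(z_1)|^4\le2\tau .
\]
Put $\Psi=\min\{1,(3-4\|\mathbf\Gamma-\mathbf I\|_F)_+\}$. Chebyshev's inequality gives
$\Ee_a(1-\Psi)\le32\tau$. Where $\Psi>0$, the eigenvalues of $\mathbf\Gamma$ lie in $[1/4,2]$.

\emph{Step 2: integration by parts.}
Let $\bm\xi=\Psi\mathbf\Gamma^{-1}\bm w$, with $\bm\xi=0$ where $\Psi=0$. Then $|\bm\xi|\le4|\bm w|$, and
$\bm\xi$ is a $32|\bm w|$-Lipschitz function of $\mathbf\Gamma$ in Frobenius norm. Define a bounded
Lipschitz vector field on $\R^{d'}$, and its Gaussian divergence, by
\[
b_i(\bm z)=\chi(z_i)\,\bm e(z_i)^\top\bm\xi,\qquad\delta\bm b=\bm z\cdot\bm b-\operatorname{div}\bm b .
\]
We have $\sum_ib_i\partial_i\bm S=\mathbf\Gamma\bm\xi=\Psi\bm w$. Moreover $b_i=0$ when $|z_i|=a$, so integration by
parts on the cube has no boundary terms. For smooth $F:\R^q\to[0,1]$, it gives
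\[
\Ee_a\big[\Psi\{F(\bm S+\bm w)-F(\bm S)\}\big]
=\int_0^1\Ee_a\big[\bm b\cdot\nabla_{\bm z}\{F(\bm S+s\bm w)\}\big]{\rm d}s
=\int_0^1\Ee_a\big[F(\bm S+s\bm w)\,\delta\bm b\big]{\rm d}s .
\]
The distance to be bounded is therefore at most $32\tau+C\{\Ee(\delta\bm b)^2\}^{1/2}$.

\emph{Step 3: the divergence.}
We use the Gaussian inequality $\Ee(\delta\bm b)^2\le\Ee|\bm b|^2+\Ee\|\nabla\bm b\|_F^2$
\citep[Proposition~1.3.1]{Nualart}. First, $|\bm b|^2\le\bm\xi^\top\mathbf\Gamma\bm\xi\le32|\bm w|^2$.
Next, put $\bm g=(\chi\bm e)'$ and $\mathbf\Gamma_1=\sum_i\bm g(z_i)\bm g(z_i)^\top$. Almost everywhere,
\[
\partial_jb_i=\one\{i=j\}\,\bm g(z_i)^\top\bm\xi+\chi(z_i)\bm e(z_i)^\top\partial_j\bm\xi ,
\]
and $\nabla\bm\xi=0$ on $\{\Psi=0\}$. Hence
\[
\|\nabla\bm b\|_F^2\le32|\bm w|^2\|\mathbf\Gamma_1\|_{\rm op}+4\sum_j|\partial_j\bm\xi|^2 .
\]
Since $|\chi'|\le Ca$, \eqref{eq:e} gives $\|\Ee\mathbf\Gamma_1\|_{\rm op}\le Ca^2$ and
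$|\bm g|^2\le Ca^2\ell\,\one_{[-a,a]}$. Bounding $\mathbf\Gamma_1-\Ee\mathbf\Gamma_1$ in Frobenius norm,
\[
\Ee\|\mathbf\Gamma_1\|_{\rm op}\le Ca^2+\{d'\,\Ee|\bm g(z_1)|^4\}^{1/2}\le Ca^2(1+\sqrt\tau).
\]
Finally,
\[
|\partial_j\bm\xi|\le32|\bm w|\,\|(\chi\bm e\bm e^\top)'(z_j)\|_F\le Ca|\bm w|\,\ell(z_j)\one\{|z_j|\le a\},
\]
so $\Ee\sum_j|\partial_j\bm\xi|^2\le Ca^2|\bm w|^2\tau$. By \eqref{eq:ell} with $\rho=1$ we have $\tau\le C$.
Altogether $\Ee(\delta\bm b)^2\le Ca^2|\bm w|^2$.
\end{proof}

Let $\Xi_n(y)=(X_{n,i}\one\{\cE_{n,i}(y)\})_{i\le d}$. It records the indices and exact values of all
exceedances.

\begin{theorem}[Independence and non-recovery]\label{thm:ind}
Consider the Gaussian case.
\begin{enumerate}[label=(\alph*),itemsep=0em]
\item If $\limsup c_n\le0$, then $\beta(\bm T_n,\Xi_n(y))\to0$ for every $y$, and $\beta(\bm T_n,M_n)\to0$.
\item If $\limsup c_n<\infty$, then $M_n$ is not recoverable from $\bm T_n$.
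\end{enumerate}
\end{theorem}

\begin{proof}
(a) Here $\bar c=0$, so $\varepsilon_\rho=21/\rho^2$. Fix $y$, $k$ and $L\ge1$, and let
$J=\{x:x^2\le a^2+L\}$. For fixed $\rho\ge\sqrt L$ and large $n$, \eqref{eq:int} and \eqref{eq:ell} give
$a\int_J\sqrt\ell\le C_{y,L}/\rho$ and $\tau\le C_y/\rho^4$. Letting $n\to\infty$ and then $\rho\to\infty$ in
Proposition~\ref{prop:shift} yields
\begin{equation}\label{eq:shift}
\sup_{x,x'\in J}\TV\{\cL(\bm T^\circ+\bm v(x)),\ \cL(\bm T^\circ+\bm v(x'))\}\longrightarrow0 .
\end{equation}

Suppose the nonzero entries of $\Xi_n(y)$ are $x_1,\ldots,x_k\in J$. The conditional law of $\bm T_n$ is then
that of $\bm T^\circ+\sum_j\bm v(x_j)$. Replace the $x_j$, one at a time, by $Y_{d'+1},\ldots,Y_d$. By
\eqref{eq:shift}, the conditional law is uniformly within $o(1)$ of
$\mu_n=\cL(\sum_{i\le d}\bm v(Y_i))$. If there are no exceedances, it equals $\mu_n$. Since $N_n(y)$ and $M_n-a^2$ are tight,
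\[
\beta(\bm T_n,\Xi_n(y))\le2\,\Ee\TV\{\cL(\bm T_n\mid\Xi_n(y)),\mu_n\}\longrightarrow0 .
\]
Now $\max\{M_n,a^2\}$ is a function of $\Xi_n(y)$, so
$\beta(\bm T_n,M_n)\le\beta(\bm T_n,\Xi_n(y))+2\Pp(M_n\le a^2)$. The last term tends to $2e^{-\lambda(y)}$.
Let $y\to-\infty$.

(b) Take $k=\rho=1$. By \eqref{eq:ell}, we can fix $y$ so negative that $32\tau\le1/4$ for large $n$.
By Proposition~\ref{prop:shift} and \eqref{eq:ell}, we can then fix $\eta\in(0,1/3)$ such that, for large $n$,
\[
\TV\{\cL(\bm T^\circ+\bm v(x)),\ \cL(\bm T^\circ+\bm v(x'))\}\le\tfrac12
\qquad\text{for }a\le x,x'\le\sqrt{a^2+3\eta}.
\]
Let $A_1$ be the event that there is exactly one exceedance, that it is positive, and that
$M_n-a^2\in(0,\eta)$. Define $A_2$ in the same way with $(2\eta,3\eta)$. Both probabilities have positive
limits. The conditional laws of $\bm T_n$ given $A_1$ and given $A_2$ are mixtures of the laws above, so they
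are within distance $1/2$. If $g_n(\bm T_n)-M_n\to0$ in probability, the event
$\{g_n(\bm T_n)\le a^2+3\eta/2\}$ would have conditional probabilities tending to $1$ and $0$. This is a
contradiction.
\end{proof}

\section{Recovering the maximum}\label{sec:rec}

The construction in this section does not need full independence. We assume that
\begin{equation}\label{eq:G}
\begin{gathered}
X_{n,1},\ldots,X_{n,d}\text{ are pairwise independent and identically distributed,}\\
\sup_{0\le x\le\sqrt{2\log d}}\bigg|\frac{\Pp(|X_{n,1}|>x)}{2\overline\Phi(x)}-1\bigg|\longrightarrow0 .
\end{gathered}
\end{equation}
Then $\Ee N_n(y)\to\lambda(y)$ and $\operatorname{Var}N_n(y)\le\Ee N_n(y)$. Consequently
$M_n^{(j)}-u_n(0)$ is tight for each fixed $j$, and the second moment inequality gives
\begin{equation}\label{eq:PZ}
\liminf\Pp\{\cU_n(y)\}\ge\lambda(y)/\{1+\lambda(y)\}.
\end{equation}

Fix $y$. For an even polynomial $f$ of degree at most $q$, define $W_n[f]$ and the remainder $R_n[f]$ by
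\[
W_n[f]=\sum_{i=1}^df(X_{n,i})-d\,\Ee\big[f(X_{n,1})\one\{|X_{n,1}|\le a\}\big]
=\sum_{i:\,|X_{n,i}|>a}f(X_{n,i})+R_n[f].
\]
The statistic $W_n[f]$ is an affine function of $\bm T_n$.

\begin{lemma}[Remainder bound]\label{lem:rem}
Assume \eqref{eq:G}. Suppose $f_n(x)^2\le\bar f_n(|x|)$ on $[-a,a]$, where $\bar f_n$ is continuous and
nondecreasing on $[0,a]$ and $\bar f_n(a)=O(1)$. Then
\[
\Ee R_n[f_n]^2\le(1+o(1))\,d\int_{-a}^a\bar f_n(|x|)\phi(x)\,{\rm d}x+o(1).
\]
\end{lemma}

\begin{proof}
Write $X=X_{n,1}$. By pairwise independence,
\[
\Ee R_n[f_n]^2\le d\,\Ee[\bar f_n(|X|)\one\{|X|\le a\}]
=d\Big\{\bar f_n(0)+\int_0^a\Pp(|X|>x)\,{\rm d}\bar f_n(x)\Big\}-\bar f_n(a)\,d\,\Pp(|X|>a).
\]
Each of the two terms is $1+o(1)$ times its Gaussian counterpart, and the second is $O(1)$.
\end{proof}

\begin{lemma}[Dependence criterion]\label{lem:dep}
Assume \eqref{eq:G}, and fix $y$ with $\lambda(y)=1/8$. Let $f_n$ be even polynomials of degree at most $q_n$,
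positive and nondecreasing on $[a,\infty)$. Put $A_n(L)=f_n(\sqrt{a^2+L})$. Suppose that
\[
\Ee R_n[f_n]^2=O(1),\qquad\lim_{L\to\infty}e^{-L/2}\liminf_{n\to\infty}A_n(L)^2=\infty .
\]
Then, for some $L>0$, the events $B=\{W_n[f_n]>A_n(L)/2\}$ and $U=\cU_n(y+L)$ satisfy
\[
\liminf\{\Pp(B\cap U)-\Pp(B)\Pp(U)\}>0.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:PZ}, $\liminf\Pp(U)\ge e^{-L/2}/9$. By Chebyshev's inequality, we can fix $L$ so large that
$E=\{|R_n[f_n]|\ge A_n(L)/2\}$ has probability at most $\Pp(U)/4$ for large $n$. Outside $E$, we have
$U\subseteq B\subseteq\cU_n(y)$. Hence, for large $n$, $\Pp(B\cap U)\ge\frac34\Pp(U)$ and
$\Pp(B)\le\Ee N_n(y)+\frac14\le\frac12$. The difference is at least $\Pp(U)/4$.
\end{proof}

\begin{theorem}[Dependence and recovery]\label{thm:rec}
Assume \eqref{eq:G}, and let $\bm T_n$ be a block of order $q_n$.
\begin{enumerate}[label=(\alph*),itemsep=0em]
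\item If $\liminf c_n>0$, then $\liminf\beta(\bm T_n,M_n)>0$.
\item If $c_n\to\infty$, then $M_n^{(j)}$ is recoverable from $\bm T_n$ for every fixed $j\ge1$.
\end{enumerate}
\end{theorem}

\begin{proof}
We multiply a Hermite polynomial, which cancels the Gaussian weight, by a Chebyshev factor that is
concentrated near $\pm a$. Fix $y$ and write $t=t(x)=x^2-a^2$.

\emph{Step 1: the Hermite factor.}
Let $\He_m$ be the monic Hermite polynomial for $\phi$, and put $\psi_m=\He_m\sqrt{\phi/m!}$. We use the following
classical facts (\citealp[Sections~6.2, 8.22 and~8.91]{Szego}; \citealp[Lemma~3.7.2]{AGZ}). The zeros of $\He_m$
are real and lie in $(-2\sqrt m,2\sqrt m)$. Moreover,
\[
\sup_x|\psi_m(x)|\le Cm^{-1/12},\qquad
m^{1/12}\psi_m(2\sqrt m+vm^{-1/6})\to\operatorname{Ai}(v)\ \text{ locally uniformly},
\]
and $\operatorname{Ai}(0)>0$. Let $m$ be the largest even integer not exceeding $a^2/4$. For fixed $L\ge0$,
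we have $0\le\sqrt{a^2+L}-2\sqrt m=O(1/a)=o(m^{-1/6})$. Therefore
\begin{equation}\label{eq:herm}
\frac{\He_m(x)^2}{\He_m(a)^2}\le Ce^{t/2}\quad(x\in\R),\qquad
\frac{\He_m(\sqrt{a^2+L})^2}{\He_m(a)^2}\longrightarrow e^{L/2}.
\end{equation}

\emph{Step 2: the Chebyshev factor.}
Fix an integer $s\ge1$. Put $r=\lfloor(q-m)/(2s)\rfloor$ and $\sigma=a^2/r^2$. For large $n$ we have
$q-m\ge c_n\sqrt{\log d}$. Thus, if $\liminf c_n>0$, eventually
\begin{equation}\label{eq:r}
r/a\ge c_n/(3s),\qquad\sigma\le9s^2/c_n^2 .
\end{equation}
With $U_{r-1}(\cos\theta)=\sin(r\theta)/\sin\theta$, define
\[
P_n(x)=\frac{\He_m(x)}{\He_m(a)}\bigg\{\frac{U_{r-1}(x/a)}{r}\bigg\}^{2s}.
\]
This is an even polynomial of degree $m+2s(r-1)\le q-2s$. Its zeros are real and lie in $(-a,a)$, so it
increases on $[a,\infty)$ from $P_n(a)=1$. On $[-a,a]$ we have
$U_{r-1}(x/a)^2/r^2\le\min\{1,\sigma/|t|\}$, and hence
\begin{equation}\label{eq:env}
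P_n(x)^2\le Ce^{t/2}\min\{1,\sigma/|t|\}^{2s}\le\bar f_n(|x|):=Ce^{t/2}\min\{1,\sigma^2/t^2\}.
\end{equation}
The function $\bar f_n$ is admissible in Lemma~\ref{lem:rem}. Since $e^{t/2}\phi(x)=\phi(a)$,
\eqref{eq:mills} and \eqref{eq:int} give
\begin{equation}\label{eq:var}
d\int_{-a}^a\bar f_n(|x|)\phi(x)\,{\rm d}x\le Cd\,\phi(a)\,\frac{4\sigma}a=O(\sigma).
\end{equation}

\emph{Step 3: proof of (a).}
Take $s=1$ and $\lambda(y)=1/8$. By Lemma~\ref{lem:rem}, \eqref{eq:r} and \eqref{eq:var},
$\Ee R_n[P_n]^2=O(1)$. Write $\sqrt{a^2+L}=a\cosh v$, so that $v\sim\sqrt L/a$. With
$c=\min\{1,\liminf c_n\}$, eventually $rv\ge c\sqrt L/4$. Since
$U_{r-1}(\cosh v)=\sinh(rv)/\sinh v$, \eqref{eq:herm} yields
\[
e^{-L/2}\liminf_{n\to\infty}P_n(\sqrt{a^2+L})^2\ge\bigg\{\frac{\sinh(c\sqrt L/4)}{c\sqrt L/4}\bigg\}^4 .
\]
The right-hand side tends to infinity with $L$, so Lemma~\ref{lem:dep} applies. Its events are determined by
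$\bm T_n$ and $M_n$ respectively, which proves (a).

\emph{Step 4: proof of (b).}
We read off the number of exceedances from a Hankel matrix, as is done for the number of mixture components
in \citet{Lindsay}. Fix $y$ and $k\ge0$, and take $s=2k+1$. Now $\sigma\to0$. For $0\le j\le2k$, the even
polynomial $P_nt^j$ has degree at most $q$. Once $\sigma\le1$, the first inequality in \eqref{eq:env} gives
$(P_nt^j)^2\le\bar f_n(|x|)$ on $[-a,a]$. Thus $\Ee R_n[P_nt^j]^2\to0$.

Put $t_\nu=X_{n,\nu}^2-a^2$ and $\bm t_\nu=(1,t_\nu,\ldots,t_\nu^k)^\top$. The matrix
\[
\mathbf W:=\big(W_n[P_nt^{i+j}]\big)_{0\le i,j\le k}
=\sum_{\nu:\,t_\nu>0}P_n(X_{n,\nu})\,\bm t_\nu\bm t_\nu^\top+\mathbf R
\]
is a function of $\bm T_n$, and $\Pp(\|\mathbf R\|_{\rm op}>\eta_n)\to0$ for some deterministic $\eta_n\to0$.

If $N_n(y)\le k$, the sum is singular, so $\lambda_{\min}(\mathbf W)\le\|\mathbf R\|_{\rm op}$. Suppose instead
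that $N_n(y)>k$, and that the positive $t_\nu$ are at most $L$ and pairwise at least $\delta$ apart.
Each weight $P_n(X_{n,\nu})$ is at least $1$. By the Vandermonde determinant and compactness, the smallest
eigenvalue of the sum is at least a constant $c(k,L,\delta)>0$.

To bound the probability that these side conditions fail, use the intervals $(i\delta,(i+2)\delta]$,
$0\le i\le L/\delta$. The expected number of $t_\nu$ in each has limit at most $\lambda(y)\delta$. By pairwise
independence, the failure probability has limit superior at most
\[
\lambda(y+L)+(L/\delta+1)\lambda(y)^2\delta^2 .
\]
This is arbitrarily small for $L$ large and then $\delta$ small. Hence, with probability tending to one,
\[
\lambda_{\min}(\mathbf W)>\eta_n\quad\Longleftrightarrow\quad N_n(y)>k
\quad\Longleftrightarrow\quad M_n^{(k+1)}>u_n(y).
\]
Given $\eta>0$, apply this on a finite grid of values $y$ with mesh $\eta$. By tightness, a long enough grid
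gives an estimator of $M_n^{(k+1)}$ whose error exceeds $\eta$ with probability at most $\eta$ for large $n$.
A diagonal argument in $\eta$ completes the proof.
\end{proof}

\section{Examples and applications}\label{sec:app}

\subsection{The finite-exceedance principle for growing Gaussian blocks}

Let $\cE_{n,I}(y)=\bigcap_{i\in I}\cE_{n,i}(y)$ and $H_{n,k}(y)=\sum_{|I|=k}\Pp\{\cE_{n,I}(y)\}$. Following
\citet{Shi}, define
\begin{align*}
D_{n,k}(y)&=\sup_{\bm x}\sum_{|I|=k}\big|\Pp\{\bm T_n\le\bm x,\cE_{n,I}(y)\}-\Pp\{\bm T_n\le\bm x\}\Pp\{\cE_{n,I}(y)\}\big|,\\
\gamma_n(y)&=\sup_{\bm x}\big|\Pp\{\bm T_n\le\bm x,\cU_n(y)\}-\Pp\{\bm T_n\le\bm x\}\Pp\{\cU_n(y)\}\big|.
\end{align*}
Theorem~2.2 and Proposition~3.5 of that paper give
$\gamma_n(y)\le\sum_{k=1}^{2r}D_{n,k}(y)+H_{n,2r}(y)$ for every $r\ge1$. This bound does not involve the dimension of
$\bm T_n$. In the Gaussian case $H_{n,k}(y)\to\lambda(y)^k/k!$, so $\gamma_n(y)\to0$ whenever
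$D_{n,k}(y)\to0$ for all $k$.

\begin{proposition}[Range of the principle]\label{prop:orth}
In the Gaussian case, let $\bm T_n$ be a block of order $q_n$.
\begin{enumerate}[label=(\alph*),itemsep=0em]
\item If $\limsup q_n/\log d<1$, then $D_{n,k}(y)\to0$ and $\gamma_n(y)\to0$ for all fixed $k$ and $y$.
\item If $\liminf q_n/\log d>1$, then $\liminf\gamma_n(y)>0$ for some $y$.
\end{enumerate}
\end{proposition}

Part (b) is a form of the single-power-sum phenomenon recalled in the introduction. We include it to show
that the constant in (a) is optimal.

\begin{proof}
(a) Fix $\theta\in(0,1)$ with $q\le\theta\log d$ eventually, and put $b=\sqrt{2\log d}$. By exchangeability, it
suffices to compare $\Pp\{\bm T_n\le\bm x\mid\cE_{n,I}(y)\}$ with $\Pp\{\bm T_n\le\bm x\}$ for one $k$-set $I$.
The proxy $T_j^\circ=\sum_{i\notin I}X_{n,i}^j$, $j\in\cQ_n$, has the same law under both measures. Under both,
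$\max_{i\in I}|X_{n,i}|\le b$ with probability tending to one. The two probabilities therefore differ,
uniformly in $\bm x$, by at most
\begin{equation}\label{eq:orth}
o(1)+\sum_{j\in\cQ_n}\omega(T_j^\circ;2kb^j),\qquad\text{where }\omega(V;L)=\sup_x\Pp(x\le V\le x+L).
\end{equation}
For i.i.d.\ $V_i$ and $0<L_0\le L$, the Kolmogorov--Rogozin inequality \citep[Chapter~III]{Petrov} states that
\[
\omega(V_1+\cdots+V_N;L)\le C(L/L_0)\big[N\{1-\omega(V_1;L_0)\}\big]^{-1/2}.
\]
Take $V_1=X_{n,1}^j$ and $L_0=(\sqrt\theta\,b)^j/2$. For large $n$, no interval of length $L_0$ meets both
$[-1,1]$ and $[2L_0,\infty)$. Hence $1-\omega(V_1;L_0)\ge\overline\Phi(\sqrt\theta\,b)=d^{-\theta+o(1)}$.
Each of the $O(\log d)$ terms in \eqref{eq:orth} is thus at most
\[
Ck\,\theta^{-q/2}d^{-(1-\theta)/2+o(1)}\le d^{-(1-\theta+\theta\log\theta)/2+o(1)}.
\]
Since $1-\theta+\theta\log\theta>0$, their sum tends to zero.

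(b) Choose even $j=j_n\le q_n$ with $j/\log d\to\theta\in(1,\infty)$. Take $\lambda(y)=1/8$ and
$f_n(x)=(x/a)^j$. Then $f_n(x)^2\le\exp\{j(x^2-a^2)/a^2\}$, and $j/a^2\to\theta/2>1/2$.
Lemma~\ref{lem:rem}, \eqref{eq:mills} and \eqref{eq:int} give $\Ee R_n[f_n]^2=O(1)$. Also
$f_n(\sqrt{a^2+L})^2\to e^{\theta L/2}$, so Lemma~\ref{lem:dep} applies. The complement of its event $B$ has the
form $\{\sum_iX_{n,i}^j\le x\}$, which is an increasing limit of orthant events.
\end{proof}

\begin{remark}[Factorization together with recovery]
In the Gaussian case, let $q_n\sim\theta\log d$ with $\frac12<\theta<1$. The hypotheses of the
finite-exceedance principle hold, and the joint distribution function factorizes. Nevertheless,
Theorem~\ref{thm:rec} recovers any fixed number of the largest squares from $\bm T_n$. So for growing blocks,
$D_{n,k}(y)\to0$ does not justify treating an arbitrary test built from the block as independent of the max
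test. This does not conflict with \citet{Shi}, where the block is fixed.
\end{remark}

\subsection{High-dimensional independence testing: growing blocks of rank statistics}

Consider $n$ i.i.d.\ observations of $p=p_n$ mutually independent continuous variables. Let $d=\binom p2$,
and let $X_{n,1},\ldots,X_{n,d}$ be the pairwise Spearman correlations, or the pairwise Kendall
correlations, scaled to unit variance. Up to standardization, $\bm T_n$ with even orders and $M_n$ are the
statistics of \citet{ZWF} and of Section~5.4 in \citet{Shi}.

\begin{corollary}[Limit on the order of a rank block]
In this setting, suppose $p\to\infty$ and $\log p=o(n^{1/3})$. If
$\liminf(q_n-\log p)/\sqrt{\log p}>0$, then $\liminf\beta(\bm T_n,M_n)>0$. If
$(q_n-\log p)/\sqrt{\log p}\to\infty$, then $M_n$ is recoverable from $\bm T_n$.
\end{corollary}

\begin{proof}
Statistics computed from disjoint pairs of columns are independent. Two statistics sharing one column are
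conditionally independent given that column, and their conditional laws do not depend on it. This gives
pairwise independence.

Both statistics are symmetric and satisfy $\Pp(X_{n,1}>x)/\overline\Phi(x)\to1$ uniformly for
$0\le x\le o(n^{1/6})$. For Spearman's statistic see \citet{Kallenberg}. Kendall's statistic is an affine
function of a sum of independent discrete uniform variables, so Cram\'er's theorem applies
\citep[Chapter~VIII]{Petrov}; see also \citet{HCL} for both cases. As $\sqrt{2\log d}=o(n^{1/6})$, condition
\eqref{eq:G} holds. Since $\frac12\log d=\log p+O(1)$, Theorem~\ref{thm:rec} gives the result.
\end{proof}

\section{Discussion and extensions}

For i.i.d.\ Gaussian coordinates, Theorem~\ref{thm:ind}(a) gives a total variation form of the point-process
extension proposed at the end of \citet{Shi}. It holds for blocks of order up to
$\frac12\log d+o(\sqrt{\log d})$, and Theorem~\ref{thm:main} shows that this range cannot be enlarged.

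Two questions remain. First, independence below the threshold is proved here only in the Gaussian case.
Rank statistics are discrete and not jointly independent, so Proposition~\ref{prop:shift} does not apply to
them. Second, when $c_n\to c\in(0,\infty)$, the Gaussian block is neither asymptotically independent of the
maximum nor able to recover it. We have not identified the limit of $\beta(\bm T_n,M_n)$ in this window.

\begin{thebibliography}{99}\small
\bibitem[Anderson et~al.(2010)]{AGZ} G.~W. Anderson, A.~Guionnet and O.~Zeitouni (2010).
\emph{An Introduction to Random Matrices}. Cambridge University Press.
\bibitem[Bally and Caramellino(2016)]{BC} V.~Bally and L.~Caramellino (2016).
Asymptotic development for the CLT in total variation distance. \emph{Bernoulli} 22.
\bibitem[Ben~Arous et~al.(2005)]{BBM} G.~Ben~Arous, L.~Bogachev and S.~Molchanov (2005).
Limit theorems for sums of random exponentials. \emph{Probab. Theory Related Fields} 132.
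\bibitem[Chow and Teugels(1979)]{CT} T.~L. Chow and J.~L. Teugels (1979).
The sum and the maximum of i.i.d.\ random variables. \emph{Proc. Second Prague Symposium on Asymptotic Statistics}.
\bibitem[Claeys and Kuijlaars(2008)]{CK} T.~Claeys and A.~Kuijlaars (2008).
Universality in unitary random matrix ensembles when the soft edge meets the hard edge. \emph{Contemp. Math.} 458.
\bibitem[Cohen et~al.(2013)]{CDL} A.~Cohen, M.~Davenport and D.~Leviatan (2013).
On the stability and accuracy of least squares approximations. \emph{Found. Comput. Math.} 13.
\bibitem[Han et~al.(2017)]{HCL} F.~Han, S.~Chen and H.~Liu (2017).
Distribution-free tests of independence in high dimensions. \emph{Biometrika} 104.
\bibitem[He et~al.(2021)]{He} Y.~He, G.~Xu, C.~Wu and W.~Pan (2021).
Asymptotically independent U-statistics in high-dimensional testing. \emph{Ann. Statist.} 49.
\bibitem[Hsieh et~al.(2026)]{Hsieh} J.-T. Hsieh, D.~M. Kane, P.~K. Kothari, J.~Li, S.~Mohanty and S.~Tiegel (2026).
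Rigorous implications of the low-degree heuristic. arXiv:2601.05850.
\bibitem[Hsing(1995)]{Hsing} T.~Hsing (1995). A note on the asymptotic independence of the sum and maximum of
strongly mixing stationary random variables. \emph{Ann. Probab.} 23.
\bibitem[Jan{\ss}en(2010)]{Janssen} A.~Jan{\ss}en (2010).
Limit laws for power sums and norms of i.i.d.\ samples. \emph{Probab. Theory Related Fields} 146.
\bibitem[Kallenberg(1982)]{Kallenberg} W.~C.~M. Kallenberg (1982).
Cram\'er type large deviations for simple linear rank statistics. \emph{Z. Wahrsch. Verw. Gebiete} 60.
\bibitem[Lindsay(1989)]{Lindsay} B.~G. Lindsay (1989).
Moment matrices: applications in mixtures. \emph{Ann. Statist.} 17.
\bibitem[Lytova and Tikhomirov(2019)]{LT} A.~Lytova and K.~Tikhomirov (2019).
The variance of the $\ell_p^n$-norm of the Gaussian vector, and Dvoretzky's theorem. \emph{St. Petersburg Math. J.} 30.
\bibitem[Mhaskar and Saff(1985)]{MS} H.~N. Mhaskar and E.~B. Saff (1985).
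Where does the sup norm of a weighted polynomial live? \emph{Constr. Approx.} 1.
\bibitem[Nualart(2006)]{Nualart} D.~Nualart (2006).
\emph{The Malliavin Calculus and Related Topics}, 2nd ed. Springer.
\bibitem[Petrov(1975)]{Petrov} V.~V. Petrov (1975). \emph{Sums of Independent Random Variables}. Springer.
\bibitem[Schlather(2001)]{Schlather} M.~Schlather (2001).
Limit distributions of norms of vectors of positive i.i.d.\ random variables. \emph{Ann. Probab.} 29.
\bibitem[Shi(2026)]{Shi} H.~Shi (2026). A note on the finite-exceedance dependence principle for
sum--maximum asymptotic independence. arXiv:2611.03351.
\bibitem[Szeg\H{o}(1975)]{Szego} G.~Szeg\H{o} (1975). \emph{Orthogonal Polynomials}, 4th ed.
American Mathematical Society.
\bibitem[Xu et~al.(2016)]{Xu} G.~Xu, L.~Lin, P.~Wei and W.~Pan (2016).
An adaptive two-sample test for high-dimensional means. \emph{Biometrika} 103.
\bibitem[Zhao et~al.(2026)]{ZWF} P.~Zhao, H.~Wang and L.~Feng (2026). Rank-based tests for mutual
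independence of high-dimensional random vectors via $L_q$ norm. arXiv:2605.25380.
\end{thebibliography}

\end{document}
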